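\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\rnd}{round}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ov}{ov}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{The Exact Order of Depth for State Tracking\\ in Rounded State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many layers a diagonal state-space model (SSM) needs for state tracking when its state is rounded after every token, as it is in recurrent inference. Consider fixed-point SSMs with gates in $[-1,1]$, $d$ channels per layer, $p$ bits per channel and $T$ interleaved thought tokens. For multiplying $n$ elements of any fixed non-solvable group, we prove that the optimal depth is
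\[
\Theta\!\left(\frac{\log(n/(T+1))}{\sqrt p+\log d}\right)
\]
for every $d\le n/(T+1)$ and every $p$ between a constant and $\log(n/(T+1))$. The lower bound is unconditional, allows arbitrary readouts, and extends to all nonlinear channels that are monotone and non-expansive. The upper bound computes with the rounding errors: at logarithmic precision it uses one channel per layer and $O(\sqrt{\log n})$ layers. We then show that in any monotone arithmetic, including floating point, no real diagonal or triangular SSM of fixed size solves the task with $o(\log^2 n)$ bits. Finally, one complex channel removes the obstruction: with rounding, two layers track every finite automaton at constant precision.
\end{abstract}

\section{Introduction}

State-space models (SSMs) such as Mamba~\citep{gu2024mamba} update each channel of a hidden state by an input-dependent affine map. The standard test of how much sequential computation a stack of these layers can perform is \emph{state tracking}: read a sequence of permutations and report their composition. The decisive case is a non-solvable group such as $S_5$, whose word problem is $\mathsf{NC}^1$-complete~\citep{barrington1989}.

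Several results limit multi-layer SSMs on such tasks. \citet{merrill2024} showed that diagonal SSMs of logarithmic precision cannot track $S_5$ unless $\mathsf{TC}^0=\mathsf{NC}^1$. \citet{shakerinava2026} showed that complex diagonal SSMs track only solvable groups at finite precision. \citet{zubic2026} proved a depth hierarchy for function composition, and asked for tight tradeoffs in diagonal models, for the effect of randomness, and for lower bounds on the number of thought tokens.

All three arguments merge the affine maps of consecutive tokens into one affine map. In recurrent inference, however, the state is \emph{rounded} after each token, and a composition of rounded maps is not affine. The difference can change the answer: one rounded dense layer of dimension four composes any number of functions (Proposition~\ref{prop:dense}). So we ask: \emph{once rounding is part of the model, what do depth, width, precision and thought tokens contribute to state tracking?}

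\paragraph{This work.}
We answer this question up to constant factors for fixed-point diagonal SSMs of at most logarithmic precision. Below, $L$ is the depth, $d$ the number of channels per layer, $p$ the number of bits per channel, and $n$ the input length.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item \textbf{Unconditional lower bound (Theorem~\ref{thm:lower}).}
Tracking a non-solvable group requires $L=\Omega(\log n/(\sqrt p+\log d))$. For a group such as $A_5$, a shallower model is no better than guessing on random inputs. The bound covers randomized models and every channel whose update is monotone and non-expansive, linear or not.

\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}).}
The bound is attained by affine channels with ordinary rounding. At logarithmic precision and polylogarithmic width, the optimal depth is $\Theta(\sqrt{\log n})$, whereas multiplying along a tree takes $\Theta(\log n/\log\log n)$ layers.

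\item \textbf{The cost of thought (Theorem~\ref{thm:cot}).}
Allowing $T$ thought tokens between input tokens has exactly the effect of dividing $n$ by $T+1$. A model of constant depth, logarithmic precision and width $n^{o(1)}$ needs $n^{1-o(1)}$ of them.

\item \textbf{Floating point and complex channels (Theorems~\ref{thm:float} and~\ref{thm:complex}).}
For arbitrary monotone arithmetic and unrestricted gates, $Ld\sqrt p=\Omega(\log n)$. Thus no real diagonal SSM of fixed size tracks $S_5$ with floating-point states of $O(\log n)$ bits, with no complexity assumption. In contrast, one real channel followed by one complex channel tracks every finite automaton at constant precision.
\end{enumerate}

\paragraph{Techniques.}
Rounding destroys linearity, but it preserves \emph{order}. A non-expansive monotone channel acts injectively on the cuts between its states, read backward in time. An entropy argument finds a step at which one distribution of these cuts is almost invariant under all input letters. Increasing maps that almost preserve a measure behave locally like translations, so each round of commutators shrinks their displacement by a large factor. After $O(\sqrt{p+\log d})$ rounds, typical cuts do not move. The same commutators still produce every element of a perfect group, so the channel cannot know the product.

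The construction reverses this reasoning. One counter can absorb a constant fraction of any sequence of group elements, and $O(\log m)$ counters absorb a whole sequence of length $m$. These counters fit in a single monotone channel of $O(\log^2m)$ bits. A rounded affine channel can imitate that channel, because multiplication by a gate slightly below one merges exactly two neighboring states.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds. Section~\ref{sec:cot} adds thought tokens, Section~\ref{sec:other} treats other arithmetic and other transitions, and Section~\ref{sec:discussion} lists what remains open. Complete proofs are in Appendices~\ref{app:lower}--\ref{app:other}.

\section{Related Work}\label{sec:related}

\paragraph{Lower bounds with composed transitions.}
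\citet{merrill2024} simulate the unrolled recurrence by threshold circuits. Their conclusion is conditional, but it allows polynomial width, which no bound with arbitrary readouts can. \citet{shakerinava2026} characterize the groups that $k$ complex diagonal layers track at all lengths, namely those of derived length at most $k$. \citet{zubic2026} summarize a block of tokens by one affine map and reduce from pointer chasing. We adopt their conventions of arbitrary readouts, time-dependent parameters and interleaved thought tokens. None of these proofs follows rounding errors through a long recurrence.

\paragraph{Fixed precision and rounding.}
\citet{sarrof2024} and \citet{grazzi2025} show that, at fixed precision, restrictions on the gates rule out parity or modular counting. The closest model to ours is that of \citet{nowak2026}, who make rounding part of the semantics and analyze diagonal layers one coordinate at a time over a fixed number format. \citet{siems2026} point out that rounding each update makes it nonlinear, an effect long studied in digital filters~\citep{chua1988}. We let the precision grow with $n$. Counting then becomes easy, and non-solvability is the remaining obstacle. We know of no earlier lower bound for rounded recurrences in this regime.

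\paragraph{Shallow simulations of automata.}
\citet{liu2023} simulate every automaton in logarithmic depth by a prefix tree, and solvable automata in constant depth by counters and flip-flops. A tree whose nodes each store $O(dp)$ letters has depth of order $\log n/\log(dp)$. Theorem~\ref{thm:upper} replaces the contribution $\log p$ of precision by $\sqrt p$.

\paragraph{Order-preserving dynamics.}
Our channels are closely related to monotone branching programs~\citep{meka2013}. Our use of iterated commutators follows \citet{barrington1989}. The idea that displacements on a line add up to first order, and so obstruct perfect groups, goes back to \citet{thurston1974}; see also \citet{plante1975} and \citet{morris2006}. Lemma~\ref{lem:comm} is a finite, quantitative result in this spirit, and we prove it from scratch.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and $\|\cdot\|$ is the $\ell_1$ norm of a finitely supported signed measure. Hidden constants depend only on the group under discussion, unless stated otherwise.

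\begin{definition}[Channelwise recurrent network]\label{def:net}
Let $Q=\{-2^{p-1},\dots,2^{p-1}-1\}$. An $L$-layer network has states $h_{\ell,t}\in Q^d$, fixed initial states, and tokens $y_{0,t}=\emb(x_t,t)$. It evolves by
\[
h_{\ell,t}[i]=f^{\,i}_{\ell,t,y_{\ell-1,t}}\bigl(h_{\ell,t-1}[i]\bigr)\quad(1\le i\le d),
\qquad
y_{\ell,t}=\out_{\ell,t}(h_{\ell,t},y_{\ell-1,t}).
\]
Its output at time $t$ is $y_{L,t}$. The maps $\emb$ and $\out_{\ell,t}$ and the size of the tokens are unrestricted. All maps may depend on $n$.
\end{definition}

\begin{definition}[Three classes of channels]\label{def:classes}
The network is
\begin{itemize}[leftmargin=2em]
\item \emph{monotone} if every channel map $f:Q\to Q$ is nondecreasing or nonincreasing;
\item \emph{stable} if it is monotone and always $|f(h+1)-f(h)|\le1$;
\item a \emph{fixed-point diagonal SSM} if every channel map has the form $f(h)=\clip(\rnd(ah)+b)$, where $a\in[-1,1]$ is a multiple of $2^{-p}$ and $b\in Q$.
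\end{itemize}
Here $\rnd$ rounds to a nearest integer with any fixed rule for ties, and $\clip$ saturates at the ends of $Q$.
\end{definition}

\begin{remark}[Scope of the classes]
A fixed-point diagonal SSM is stable. Indeed, $|a|=1$ involves no rounding, and two reals at distance less than one round to integers at distance at most one. The same holds for truncation, and for stochastic rounding $\lfloor ah+\xi\rfloor$ once the random offsets $\xi$ are fixed. Rounding any monotone strict contraction, linear or not, also gives a stable map.

A floating-point channel $h\mapsto\mathrm{fl}(\mathrm{fl}(ah)+b)$ is monotone for every real $a$, after we number the floats in increasing order and exclude NaNs. It need not be stable.
\end{remark}

\subsection{State tracking and cascades}

\begin{definition}[Group tracking]
A network \emph{tracks} a finite group $G$ for $n$ steps if, on input $x_1,\dots,x_n\in G$, it outputs $x_1\cdots x_t$ at every time $t$.
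\end{definition}

Our lower bounds use only the last output. A group is \emph{perfect} if it is generated by its commutators. Every non-solvable group has a nontrivial perfect subgroup, and we restrict the inputs to that subgroup when proving lower bounds.

\begin{definition}[Cascade and overlap]
A \emph{cascade} reads letters $X_1,\dots,X_m\in G$ from fixed initial states. At step $t$, layer $\ell$ applies to its state a map determined by $t$, $X_t$, and the states of layers $1,\dots,\ell-1$ before the step. If the letters are independent and uniform and $Z$ is the final configuration, the \emph{overlap} of the cascade is
\[
\ov=|G|\sum_z\min_{g\in G}\Pr[Z=z,\ X_1\cdots X_m=g].
\]
\end{definition}

Every network of Definition~\ref{def:net} is a cascade. Three facts follow directly from the definition.
\begin{itemize}[leftmargin=2em]
\item The overlap is positive exactly when some configuration is reached with every product.
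\item A guess for the product based on $Z$ succeeds with probability at most $1/|G|+1-\ov$.
\item If the law of $(Z,X_1\cdots X_m)$ is within $\delta$ of the law of $Z$ times the uniform law, then $\ov\ge1-|G|\delta$.
\end{itemize}

\section{Lower Bounds for Rounded SSMs}\label{sec:lower}

\begin{theorem}[Depth lower bound]\label{thm:lower}
For every nontrivial perfect group $G$ there is a constant $C$ with the following property. If $r\ge1$ is an integer and
\[
n>r\cdot2^{CL(\sqrt p+\log d)},
\]
then every stable $L$-layer network outputs the product of $n$ uniform elements of $G$ with probability at most $1/|G|+2e^{-r/2}$.

Consequently, every stable network, possibly randomized, that tracks a non-solvable group for $n$ steps with error probability at most $1/3$ has
\[
L=\Omega\!\left(\frac{\log n}{\sqrt p+\log d}\right).
\]
\end{theorem}

\paragraph{Proof roadmap.}
\emph{(1) Entropy:} an injective process of bounded entropy has a step at which its law barely depends on the letter (Lemma~\ref{lem:entropy}).
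\emph{(2) Commutators:} if the process also respects order, then at that step it carries almost no information about the product (Lemmas~\ref{lem:comm} and~\ref{lem:inj}).
\emph{(3) Duality:} the cuts of a stable layer form such a process (Lemma~\ref{lem:one}).
\emph{(4) Peeling:} each layer can be frozen at the cost of a factor $2^{O(\sqrt p+\log d)}$ in the length (Lemma~\ref{lem:peel}).
Throughout this section $G$ is nontrivial and perfect. Full proofs are in Appendix~\ref{app:lower}.

\subsection{Order-preserving injections lose the product}

\begin{lemma}[A nearly invariant step]\label{lem:entropy}
Let $X_1,\dots,X_m$ be independent and uniform in $G$, and let $Z_0$ be jointly distributed with them in any way. Let $Z_t=\Phi_{t,X_t}(Z_{t-1})$ for injective maps $\Phi_{t,x}$, and suppose that every $Z_t$ takes at most $2^S$ values. Then, for some $t$, the law $\nu$ of $Z_{t-1}$ satisfies
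\[
\|\Phi_{t,x}\nu-\Phi_{t,1}\nu\|\le6\sqrt{|G|S/m}\qquad\text{for all }x\in G.
\]
\end{lemma}

\begin{lemma}[Commutator contraction]\label{lem:comm}
There is a constant $C_0$ with the following property. Let $\Omega$ be a finite set. Let $\nu$ be a probability measure on $\Omega\times\R^D\times G$ whose $D$ real marginals each have support of size at most $2^q$. For $x\in G$, let
\[
\Phi_x(\omega,c,s)=(\omega,\varphi_x(c),xs),
\]
where $\varphi_x$ applies a homeomorphism of $\R$ to each coordinate. Suppose that $\|\Phi_x\nu-\Phi_1\nu\|\le\varepsilon$ for all $x$. Then, for all $g\in G$ and all integers $k\ge1$, the map $\tau_g(\omega,c,s)=(\omega,c,gs)$ satisfies
\[
\|\tau_g\nu-\nu\|\le3D\,C_0^{\,k}\varepsilon+D\,2^{\,q+2-k^2}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Measure the displacement of a point by the change in its quantile. By the maximal inequality, the displacement of a nearly measure-preserving map is nearly constant around most points. Each round of commutators can therefore shrink displacements by $2^{-k}$, while lengthening words by a constant factor. After $k$ such rounds, displacements are below the mass of a typical atom, so typical points are fixed.
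\end{proof}

The term $2^{q-k^2}$ is the source of the square root in Theorem~\ref{thm:lower}. Combining the two lemmas gives the following.

\begin{lemma}\label{lem:inj}
There is a constant $K$ with the following property. Put $M=\lceil2^{K(\sqrt p+\log d)}\rceil$, and let $X_1,\dots,X_M$ be independent and uniform in $G$. Let $Y$ be jointly distributed with them and take at most $2^{dp}$ values. Let $V_0\in\R^{2d}$ be a function of $Y$, and let $V_t=\varphi_{t,X_t}(V_{t-1})$ for coordinatewise homeomorphisms $\varphi_{t,x}$. Suppose that each coordinate of each $V_t$ takes at most $M2^{p+2}$ values.

Then, for some $t$, the law of $(Y,V_t,X_t\cdots X_1)$ is within $1/(2|G|)$ of the law of $(Y,V_t)$ times the uniform law on $G$.
\end{lemma}

\subsection{From one layer to many}

\begin{lemma}[One stable layer]\label{lem:one}
With $M$ as in Lemma~\ref{lem:inj}, every one-layer cascade of length $M$ with $d$ stable $p$-bit channels has overlap at least $1/2$.
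\end{lemma}

\begin{proof}[Proof sketch]
The states at time $t$ that lead to the observed final state form a box. Its $2d$ faces evolve backward in time by strictly monotone maps, so Lemma~\ref{lem:inj} applies to the reversed input. The earlier letters interact with the later ones only through this box.
\end{proof}

\begin{lemma}[Peeling]\label{lem:peel}
Consider an $L$-layer cascade in which layer $\ell$ uses maps from a class $\mathcal F_\ell$ that is closed under composition.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item Suppose that, for each $\ell$, all one-layer cascades over $\mathcal F_\ell$ of length $M_\ell$ have positive overlap. If the length is at least $M_1\cdots M_L$, then the overlap is positive.
\item Suppose that, for each $\ell$, all one-layer cascades over $\mathcal F_\ell$ of length $M$ have overlap at least $1/2$. If the length is at least $r(4M)^L$ for an integer $r\ge1$, then the overlap is at least $1-2e^{-r/2}$.
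\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Stable maps are closed under composition. Choose $C$ so that $4M\le2^{C(\sqrt p+\log d)}$. By Lemmas~\ref{lem:one} and~\ref{lem:peel}(b), the first $n-1$ steps have overlap at least $1-2e^{-r/2}$. The last output is a function of the resulting configuration and the independent letter $x_n$, which proves the first claim. For the second, restrict the letters to a perfect subgroup, fix the best random coins, and take $r=4$.
\end{proof}

\section{Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Tracking with rounding errors]\label{thm:upper}
For every finite group $G$ there is a constant $p_0$ such that, whenever $p_0\le p\le\log n$ and $1\le d\le n$, some fixed-point diagonal SSM with gates in $[0,1]$ tracks $G$ for $n$ steps using
\[
O\!\left(\frac{\log n}{\sqrt p+\log d}\right)
\]
layers. The SSM is correct from every initial state.
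\end{theorem}

The construction has two ingredients. Their proofs, and that of the theorem, are in Appendix~\ref{app:upper}.

\begin{lemma}[One nonlinear channel]\label{lem:tower}
For every $m\ge2$ there are a power of two $N=2^{O(\log^2m)}$ and stable nondecreasing maps $f_{u,g}$ on $\{0,\dots,N-1\}$, for $1\le u\le m$ and $g\in G$, such that for every $u\le m$ the value $f_{u,g_u}\circ\dots\circ f_{1,g_1}(0)$ determines $g_1\cdots g_u$.
\end{lemma}

\begin{lemma}[Rounding realizes stable maps]\label{lem:emulate}
Let $N$ be a power of two with $4N\le2^{p-1}$. Every stable nondecreasing map on $\{0,\dots,N-1\}$ is realized by at most $2N$ steps of a fixed-point channel with gates $1$ and $1-1/(4N)$.
\end{lemma}

\begin{proof}[Proof sketch for Theorem~\ref{thm:upper}]
Suppose that the lower layers already multiply blocks of $B$ letters. The next layer then has $B$ steps for each block product, enough to imitate a stable channel with $\Omega(\min\{B,2^p\})$ states. By Lemma~\ref{lem:tower}, $\log B$ grows by $\Omega(\sqrt{\min\{\log B,p\}})$ every two layers. Alternatively, one layer can store $d$ block products and increase $\log B$ by $\log(d+1)$.
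\end{proof}

\subsection{Consequences for depth and precision}

\begin{corollary}\label{cor:law}
Let $G$ be non-solvable.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item For $p=\Theta(\log n)$ and $d\le2^{\sqrt{\log n}}$, the optimal depth for tracking $G$ is $\Theta(\sqrt{\log n})$, both for fixed-point diagonal SSMs and for general stable networks.
\item A stable network of constant precision needs $2^{\Omega(\sqrt{\log n})}$ channels per layer to reach depth $O(\sqrt{\log n})$, although one channel of $O(\log n)$ bits per layer suffices.
\item For stable networks of fixed depth and width, the optimal precision is $\Theta(\log^2n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for (a) and (b), and with Lemma~\ref{lem:tower} for (c).
\end{proof}

\section{Chain-of-Thought: How Many Interleaved Tokens?}\label{sec:cot}

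Following \citet{zubic2026}, a deterministic \emph{thought policy} may insert self-generated tokens after any input token. Its choice may depend on the input position, the number of processed steps, and all states and tokens of the last processed step. The answer is the last output. We count only \emph{interleaved} thoughts, that is, those emitted before the last input token. Post-input thoughts are free.

\begin{theorem}[Depth, width, precision and thought]\label{thm:cot}
Let $G$ be non-solvable, and put $n'=n/(T+1)$. Suppose that $p_0\le p\le\log n'$ and $1\le d\le n'$. The least depth of a fixed-point diagonal SSM that computes the product of every $n$ elements of $G$, using at most $T$ interleaved thoughts, is
\[
\Theta\!\left(\frac{\log n'}{\sqrt p+\log d}\right).
\]
The lower bound holds for all stable networks and all $p$ and $d$. In the upper bound, each thought is a single element of $G$.
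\end{theorem}

\begin{proof}[Proof sketch]
If no continuation of a prefix triggers a thought for $2^{O(L(\sqrt p+\log d))}$ steps, the lower bound produces two continuations that the network confuses. So an adversary can force a thought in every window of that length. Conversely, one thought passes the running product from one segment to the next. See Appendix~\ref{app:cot}.
\end{proof}

In particular, $T\ge n\,2^{-O(L(\sqrt p+\log d))}-1$. This is $n^{1-o(1)}$ for constant depth, $d=n^{o(1)}$ and $p=o(\log^2n)$.

\section{Real versus Complex Channels in Other Arithmetic}\label{sec:other}

The proofs for this section are in Appendix~\ref{app:other}.

\subsection{Negative result: floating point does not help a fixed model}

We now drop stability. Call a monotone network \emph{triangular} if the map of channel $i$ may also depend on the previous values of channels $1,\dots,i-1$ in its layer. This covers triangular transition matrices in floating point, for any order of summation.

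\begin{theorem}[Arbitrary monotone arithmetic]\label{thm:float}
Suppose that a deterministic network tracks a non-solvable group for $n$ steps.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If it is monotone or triangular, then $L\,d\sqrt p=\Omega(\log n)$.
\item If it is monotone, then $L\,(p+\log d)=\Omega(\log n)$.
\end{enumerate}
In particular, a real diagonal or triangular SSM of fixed depth and width needs $\Omega(\log^2n)$ bits per scalar.
\end{theorem}

\begin{proof}[Proof sketch]
For (a), group the states of one channel into maximal runs that carry the same information about the product. Letters act injectively on these runs, so Lemma~\ref{lem:inj} applies, and we peel the channels one at a time. For (b), a martingale bound shows that some letter can be changed without affecting any channel.
\end{proof}

For monotone networks with $p_0\le p\le\log n$, Theorem~\ref{thm:upper} shows that (a) is tight when $d=O(1)$ and that (b) is tight when $2^{\Omega(p)}\le d\le n$.

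\subsection{Positive result: one complex channel is enough}

A \emph{complex channel} holds a Gaussian integer $z$ and applies $z\mapsto\rnd(az)+b$. Here $|a|\le1$, the parts of $a$ are dyadic, $b$ is a Gaussian integer, and the real and imaginary parts are rounded separately.

\begin{theorem}[Rounded rotations track every automaton]\label{thm:complex}
For every finite automaton there is a two-layer SSM, with one real fixed-point channel followed by one complex channel, that outputs the state of the automaton at every step of every input. Its precision depends only on the automaton, and its parameters are periodic in time.
\end{theorem}

\begin{proof}[Proof sketch]
A tiny rotation followed by rounding shifts one half-plane by one unit and leaves the other in place. Such shears move each point $(v,0)$ to $(v,f(v))$, for any function $f$. Merging the columns and turning by a right angle then realizes $f$.
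\end{proof}

Hence the restriction to solvable groups proved by \citet{shakerinava2026} depends on composing the transitions exactly. So does the bound $d^2p=\Omega(N/L^3)$ of \citet{zubic2026}. Their task presents $x\in[N]$ and then the tables $f_i(1),\dots,f_i(N)$ of functions $f_i:[N]\to[N]$, and asks for the image of $x$ under all of them in order.

\begin{proposition}[Rounded dense layers compose functions]\label{prop:dense}
One layer $h_t=\rnd(A_th_{t-1}+b_t)$ of dimension four, with input-dependent entries of $O(\log N)$ bits, solves this task for any number of functions.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Takeaways.}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Real channels.} Neither rounding nor a stable elementwise nonlinearity gives constant-depth state tracking at logarithmic precision and subpolynomial width.
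\item \textbf{Width and precision.} The product $dp$ is a poor measure of capacity here. For $p\le\log n$, one $p$-bit channel per layer saves as much depth as $2^{\Theta(\sqrt p)}$ channels of constant precision.
\item \textbf{Arithmetic.} An expressivity claim should specify when rounding takes place. For complex and dense transitions, this choice can reverse the conclusion.
\end{itemize}
\end{minipage}}
\end{center}

\paragraph{Relation to function composition.}
Theorem~\ref{thm:lower} applies to the benchmark of \citet{zubic2026} for every domain size $N\ge5$. Restrict the functions to $A_5$ acting on five points, and treat each table as one letter. Composing $k$ functions then requires $L=\Omega(\log k/(\sqrt p+\log d))$. For permutations of five points, our results give the tight diagonal tradeoff, show that randomness saves at most a constant factor in depth without thoughts, and determine how thoughts trade against depth.

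\paragraph{Limitations.}
The constructions rely on exact rounding in the sequential recurrence, and they need not survive evaluation by a parallel scan. They use hand-designed readouts, and the constants in Theorem~\ref{thm:upper} are exponential in $|G|$. We make no claim that training finds these solutions. The lower bounds allow arbitrary readouts and do not depend on any of these choices.

\subsection*{Open problems}
\begin{enumerate}[leftmargin=2.5em,label=\textbf{Q\arabic*.}]
\item \textbf{Wide floating-point layers.} Does Theorem~\ref{thm:lower} hold for all monotone networks? Theorem~\ref{thm:float} leaves open constant depth with $p=\Theta(\log n)$ and $d=\Omega(\sqrt{\log n})$.
\item \textbf{Higher precision.} For $p\gg\log n$, can rounded affine channels still match general stable channels?
\item \textbf{Learnability.} Can training through the rounded recurrence discover solutions like those of Theorems~\ref{thm:upper} and~\ref{thm:complex}?
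\end{enumerate}

\section{Conclusion}

For fixed-point diagonal SSMs of at most logarithmic precision, tracking a non-solvable group takes depth $\Theta(\log(n/(T+1))/(\sqrt p+\log d))$. The obstruction is the order of the real line, which rounding preserves. It persists for stable nonlinear channels and for floating-point models of fixed size, and it disappears as soon as one channel can rotate in the plane.

\appendix

\section{Deferred Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\alpha_t=I(X_t;Z_{t-1})$ and $\beta_t=I(X_t;Z_t)$. The variable $Z_{t-1}$ is a function of $(Z_0,X_{<t})$, and the letters are independent. Hence $\alpha_t\le I(X_t;Z_0\mid X_{<t})$, and $\sum_t\alpha_t\le H(Z_0)\le S$. Injectivity gives $H(Z_t\mid X_t)=H(Z_{t-1}\mid X_t)$, so
\[
\beta_t=H(Z_t)-H(Z_{t-1})+\alpha_t.
\]
Summing gives $\sum_t\beta_t\le H(Z_m)\le S$. Choose $t$ with $\alpha_t+\beta_t\le2S/m$.

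By Pinsker's inequality, conditioning on $X_t=x$ changes the law of $Z_{t-1}$ by at most $\sqrt{2|G|\alpha_t}$ and that of $Z_t$ by at most $\sqrt{2|G|\beta_t}$. The map $\Phi_{t,x}$ takes the first conditional law to the second. Therefore $\Phi_{t,x}\nu$ is within $2\sqrt{2|G|S/m}$ of the law of $Z_t$, for every $x$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
For a bijection $u$ of $\Omega\times\R^D\times G$, write $e(u)=\|u\nu-\nu\|$. Then $e(u^{-1})=e(u)$ and $e(uv)\le e(u)+e(v)$.

\paragraph{Iterated commutators.}
Put $\kappa=|G|$ and $[u,v]=uvu^{-1}v^{-1}$. Since $G$ is perfect, each $g$ has an expression $g=\prod_{i=1}^\kappa[a_i,b_i]$, which we fix. Define
\[
u_{0,g}=\Phi_1^{-1}\Phi_g,\qquad u_{j+1,g}=\prod_{i=1}^\kappa[u_{j,a_i},u_{j,b_i}].
\]
By induction, $u_{j,g}$ fixes $\omega$, multiplies $s$ by $g$ on the left, and satisfies $e(u_{j,g})\le\varepsilon_j:=(4\kappa)^j\varepsilon$. For $j\ge1$, it acts on each real coordinate by an \emph{increasing} homeomorphism.

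Fix one real coordinate, with marginal $\mu$, and identify each map with its action on that coordinate. Then $\|u\mu-\mu\|\le e(u)$. Define the quantile and the displacement by
\[
U(z)=\mu((-\infty,z))+\tfrac12\mu(\{z\}),\qquad\Delta_u(z)=U(uz)-U(z).
\]
If $z\ne z'$ and $J$ is the closed interval between them, then
\begin{equation}\label{eq:quantile}
|U(z')-U(z)|\ge\mu(J)/2.
\end{equation}

\paragraph{Displacements are locally almost constant.}
Let $u$ be increasing, and define the signed measure $\sigma(A)=\mu(uA)-\mu(A)$. Then $\|\sigma\|\le e(u)$ and
\[
\Delta_u(z)=\sigma((-\infty,z))+\tfrac12\sigma(\{z\}).
\]
Put $\lambda=2^{-k}/(4\kappa)$. Call $z$ \emph{good for $u$} if $|\sigma|(J)\le\lambda\mu(J)$ for every closed interval $J$ containing $z$. For such $z$ and every $z'$, inequality~\eqref{eq:quantile} gives
\begin{equation}\label{eq:lip}
|\Delta_u(z')-\Delta_u(z)|\le2\lambda\,|U(z')-U(z)|.
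\end{equation}
Choose a violating interval for each bad atom of $\mu$, and pass to a minimal subfamily that covers these atoms. No point lies in three of the remaining intervals. Hence the bad points have $\mu$-measure at most $2e(u)/\lambda$.

\paragraph{Contraction.}
Let $\theta_j=2^{-k(j-1)}$. We claim that, for all $j\ge1$ and all $g$,
\begin{equation}\label{eq:small}
\mu\{|\Delta_{u_{j,g}}|>\theta_j\}\le3\varepsilon_j/\lambda.
\end{equation}
For $j=1$ this is trivial. Assume it for $j$, and let $u=u_{j,a}$ and $v=u_{j,b}$. Outside a set $E$ with $\mu(E)\le10\varepsilon_j/\lambda$, the point $z$ is good for both maps and both displacements are at most $\theta_j$. For such $z$, inequality~\eqref{eq:lip} gives
\[
|U(uvz)-U(vuz)|=\bigl|(\Delta_u(vz)-\Delta_u(z))-(\Delta_v(uz)-\Delta_v(z))\bigr|\le4\lambda\theta_j.
\]
The commutator $[u,v]$ takes $vuz$ to $uvz$. So $|\Delta_{[u,v]}|\le4\lambda\theta_j$ outside the set $vuE$, whose measure is at most $10\varepsilon_j/\lambda+2\varepsilon_j$.

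The displacement of $u_{j+1,g}$ is a sum of $\kappa$ displacements of such commutators. Each is evaluated at a point whose law is within $4\kappa\varepsilon_j$ of $\mu$. The sum is therefore at most $4\kappa\lambda\theta_j=\theta_{j+1}$ in absolute value, except with probability
\[
\kappa\,(10/\lambda+2+4\kappa)\,\varepsilon_j\le12\kappa\varepsilon_j/\lambda=3\varepsilon_{j+1}/\lambda.
\]
This proves~\eqref{eq:small}.

\paragraph{Conclusion.}
Take $u=u_{k+1,g}$ and $C_0=6(4\kappa)^3$. Then $3\varepsilon_{k+1}/\lambda\le C_0^k\varepsilon$ and $\theta_{k+1}=2^{-k^2}$. By~\eqref{eq:quantile}, $uz\ne z$ implies $|\Delta_u(z)|\ge\mu(\{z\})/2$. The atoms of mass at most $2^{1-k^2}$ have total mass at most $2^{q+1-k^2}$. A union bound over the coordinates shows that $u$ agrees with $\tau_g$ outside a set of $\nu$-measure
\[
\eta\le D\bigl(C_0^k\varepsilon+2^{q+1-k^2}\bigr).
\]
Finally, $\|\tau_g\nu-\nu\|\le2\eta+e(u)$ and $e(u)\le C_0^k\varepsilon$.
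\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inj}]
The process $Z_t=(Y,V_t,X_t\cdots X_1)$ evolves by injective maps of the form used in Lemma~\ref{lem:comm}, with $D=2d$ and $q=p+\log M+2$. It takes at most $2^S$ values, where $S=dp+2dq+\log|G|$. Lemma~\ref{lem:entropy} supplies a time whose law $\nu$ satisfies the hypothesis of Lemma~\ref{lem:comm} with $\varepsilon=6\sqrt{|G|S/M}$. Take
\[
k=\bigl\lceil\sqrt{q+2+\log(8d|G|)}\,\bigr\rceil,
\]
so that $D2^{q+2-k^2}\le1/(4|G|)$.

Write $w=\sqrt p+\log d\ge1$. We have $k=O(\sqrt K\,w)$ and $\log S=O(w+\log K)$, with constants independent of $K$. Hence
\[
3DC_0^k\varepsilon\le2^{O(\sqrt K\,w)-Kw/2}\le\frac1{4|G|}
\]
when $K$ is large enough. Thus $\|\tau_g\nu-\nu\|\le1/(2|G|)$ for every $g$. Averaging over $g$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Extend each channel map $f$ to a monotone map on $\Z$ with slope $1$ or $-1$ outside $Q$. The extension is surjective and changes by at most one between neighbors. So, for every half-integer $c$, there is a unique half-integer $f^*(c)$ whose two integer neighbors are mapped to the two neighbors of $c$. The map $f^*$ has three properties:
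\begin{itemize}[leftmargin=2em]
\item it is strictly monotone, so linear interpolation extends it to a homeomorphism of $\R$;
\item $f(h)$ lies between $c$ and $c'$ exactly when $h$ lies between $f^*(c)$ and $f^*(c')$;
\item $|f^*(c)|\le|c|+2^p$.
\end{itemize}

Let $Y=h_M$ be the final state. Let $W_M$ list the $2d$ half-integers $Y[i]\pm\frac12$. Obtain $W_{t-1}$ from $W_t$ by applying $f^*$ to each entry, where $f$ is the map of the corresponding channel at step $t$. Every entry has absolute value at most $(M+1)2^p$, so it takes at most $M2^{p+2}$ values.

Apply Lemma~\ref{lem:inj} to the letters in reverse order. For some $t$, the suffix product $R=X_{t+1}\cdots X_M$ is within $1/(2|G|)$ of being uniform and independent of $(Y,W_t)$.

Condition on $Y$ and $X_{>t}$. The prefix $X_{\le t}$ is then uniform among the words that drive the initial state into the box with faces $W_t$. Its conditional law thus depends only on $W_t$. It follows that $R$ is within $1/(2|G|)$ of being uniform and independent of $(Y,X_{\le t})$. Multiplying by the prefix product shows that $X_1\cdots X_M$ is within the same distance of being uniform and independent of $Y$. Hence $\ov\ge1/2$.
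\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
We use induction on $L$. A cascade with no layers and positive length has overlap one.

Cut the input into blocks and fix any leftover letters at the end. A \emph{restriction} fixes the state of layer 1 at every block boundary and declares each block \emph{frozen} or \emph{live}. A frozen block receives one word. A live block receives a table $(w_g)_{g\in G}$, where $w_g$ has product $g$. All these words must take layer 1 between the prescribed states.

Under a restriction, attach each frozen word to a neighboring live block. The products of the enlarged blocks are independent and uniform when the table indices are, and they multiply to the total product. Layers $2,\dots,L$ form a cascade in these new letters. Indeed, over an enlarged block, layer $\ell$ applies a composition of maps from $\mathcal F_\ell$. This composition is determined by the new letter and the states of the lower layers at the start of the block. Moreover, the final state of layer 1 is constant.

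For (a), use blocks of length $M_1$. Going from left to right, choose for each block an end state that is reached with every product. All blocks are live, and the induction hypothesis applies.

For (b), put $s=r(4M)^{L-1}$ and use $4s$ blocks of length $M$. Given the state at the start of a block, let $P(z,g)$ be the joint law of its end state and its product. With probability $|G|\min_gP(z,g)$, declare the block live with end state $z$. In that case, draw each $w_g$ uniformly among the words with product $g$ and end state $z$. With the remaining probability, draw $(z,g)$ in proportion to $P(z,g)-\min_{g'}P(z,g')$, and freeze the block to a uniform word with that end state and product. Leftover letters are drawn uniformly.

Choosing independent uniform indices in the live blocks reproduces the uniform input distribution. Each block is live with conditional probability at least $1/2$. By Hoeffding's inequality, at least $s$ blocks are live except with probability $e^{-s/2}$. The overlap of a mixture is at least the average of the overlaps, since a minimum of sums is at least the sum of the minima. Induction therefore gives
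\[
\ov\ge1-\sum_{j=0}^{L-1}e^{-r(4M)^j/2}\ge1-2e^{-r/2}.\qedhere
\]
\end{proof}

\section{Deferred Proofs for the Matching Construction}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:tower}]
We may assume that $G$ is nontrivial. Put $P=2^{|G|}$. Assign the distinct \emph{lengths} $\rho(g)=2^0,\dots,2^{|G|-2}$ to the nonidentity elements, and set $\rho(1)=0$.

\paragraph{A coloring of the integers.}
We construct $c:\Z\to G$ with $c(0)=1$ such that
\begin{equation}\label{eq:color}
c(z+\rho(g))=c(z)\,g
\end{equation}
whenever the edge from $z$ to $z+\rho(g)$ crosses a point of $P\Z+\frac12$.

Consider the edges that cross $\frac12$, in order of increasing length. The first joins $0$ to $1$. Edges of equal length have disjoint endpoints. An edge of length $2^i$, with $i\ge1$, has an endpoint at distance at least $2^{i-1}$ from $\frac12$, and no shorter edge reaches that far. So each edge has an endpoint that is still uncolored, and we can color it to satisfy~\eqref{eq:color}. All endpoints lie within $P/4$ of $\frac12$. Color the remaining integers of one period arbitrarily, and repeat with period $P$.

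\paragraph{One counter.}
A counter starts at $z=0$. On input $g$, it moves to $z'=z+\rho(g)$ and emits $c(z)\,g\,c(z')^{-1}$. By telescoping, the product of its inputs equals the product of its outputs times $c(z)$, where $z$ is its current value.

An identity input gives an identity output. By~\eqref{eq:color}, so does every step that crosses a point of $P\Z+\frac12$. After $s$ nonidentity inputs we have $z\ge s$, so at least $s/P$ such points have been crossed, each in a different step. Thus at most $(1-1/P)s$ outputs differ from the identity.

\paragraph{A chain of counters.}
Feed the output of each counter to the next, using $k=\lceil P\ln m\rceil+1$ counters. Since $(1-1/P)^km<1$, the last counter emits only the identity. At every time $u\le m$ we therefore have
\[
g_1\cdots g_u=c(z_k)\cdots c(z_1),\qquad0\le z_j\le Pm.
\]
The increment of $z_j$ depends only on the letter and on $z_1,\dots,z_{j-1}$. Suppose that two reachable vectors first differ in coordinate $j$, by $\delta\ge1$. After a common letter, they still first differ in coordinate $j$, by the same $\delta$.

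\paragraph{Packing the chain into one channel.}
Let $R=4Pm^2+1$, and encode the vector at time $u$ by
\[
E_u(z)=(2m-u)\sum_{j=1}^kz_jR^{k-j}.
\]
Put $\eta=Pm/(R-1)=1/(4m)$. The two vectors above have codes whose difference lies between $(2m-u)(\delta-\eta)R^{k-j}$ and $(2m-u)(\delta+\eta)R^{k-j}$. In particular, the encoding is injective and respects lexicographic order. Moreover,
\[
(2m-u-1)(\delta+\eta)\le(2m-u)(\delta-\eta),
\]
because $(4m-2u-1)\eta\le1\le\delta$. So each letter induces an increasing map $f$ on reachable codes that does not increase distances.

Let $N$ be the least power of two above $2mR^k$, so that $\log N=O(\log^2m)$. Extend $f$ to all of $\{0,\dots,N-1\}$ by
\[
h\longmapsto\min\Bigl\{N-1,\ \min_{s}\bigl(f(s)+\max\{h-s,0\}\bigr)\Bigr\},
\]
where $s$ ranges over the reachable codes. This map is stable and nondecreasing, and it agrees with $f$ on those codes.
\end{proof}

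\begin{proof}[Proof of Lemma~\ref{lem:emulate}]
Let $a=1-1/(4N)$. For $N\le h\le3N$, we have $ah=h-h/(4N)$ with $h/(4N)\in[\frac14,\frac34]$. Hence
\[
\rnd(ah)=h-\mathbf1[h\ge h^*],
\]
where $h^*\in\{2N,2N+1\}$ depends on the rule for ties. Fix $1\le v^*<N$. First add $h^*-v^*$, and then apply the gate $a$ with offset $v^*-h^*$. These two steps realize the \emph{merge} $v\mapsto v-\mathbf1[v\ge v^*]$ on $\{0,\dots,N-1\}$.

Given a stable nondecreasing $f$, apply the merges at all $v^*$ with $f(v^*)=f(v^*-1)$, in decreasing order of $v^*$. This sends $v$ to $f(v)-f(0)$. One more step adds $f(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{$B$-tracker} cuts the input into blocks of length $B$. At each time, and from any initial state, it outputs the product of the letters read so far in the current block. The embedding is a $1$-tracker. A channel can write a value with $a=0$ and hold it with $a=1$, $b=0$. We extend a $B$-tracker in two ways.

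\paragraph{Using width.}
Group the blocks into superblocks of $d+1$ blocks. At the end of block $j\le d$, channel $j$ of a new layer writes the product of that block. The readout multiplies the products of the earlier blocks in the superblock by the current partial product. This gives a $(d+1)B$-tracker with one more layer.

\paragraph{Using precision.}
Let $w=\min\{\log B,p\}$, and suppose that $w\ge p_0$. For large $p_0$, we can choose $m\ge2$ with $\log m=\Omega(\sqrt w)$ such that the number $N$ in Lemma~\ref{lem:tower} is at most $2^{w-3}$. Group the blocks into superblocks of $m$ blocks, with products $g_1,\dots,g_m$.

One new layer writes each block product at the last position of its block. It passes on both its state and its input. So $g_u$ is available during the first $B-1$ positions of block $u+1$.

A second new layer resets its channel to $0$ during block 1. During block $u+1$, it applies $f_{u,g_u}$ using Lemma~\ref{lem:emulate}, which takes at most $2N\le B-1$ steps. At any time in that block, its readout can carry out the remaining steps internally: either it knows $g_u$, or no steps remain. It thus obtains $g_1\cdots g_u$, which it multiplies by the current partial product. This gives an $mB$-tracker with two more layers, each using one channel.

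\paragraph{Counting layers.}
The first extension alone reaches $B\ge n$ with $\lceil\log n/\log(d+1)\rceil$ layers. Alternatively, use it $p_0$ times to reach $\log B\ge p_0$, and then repeat the second extension. While $\log B<p$, each repetition increases $\sqrt{\log B}$ by a positive constant. Afterward, each repetition increases $\log B$ by $\Omega(\sqrt p)$. This takes $O(\sqrt p+\log n/\sqrt p)$ layers, which is $O(\log n/\sqrt p)$ since $p\le\log n$. The better of the two constructions gives the stated bound.
\end{proof}

\section{Deferred Proof for the CoT Result}\label{app:cot}

\begin{proof}[Proof of Theorem~\ref{thm:cot}]
For the lower bound, restrict the letters to a nontrivial perfect subgroup. Put $n_0=M^L+1$, with $M$ as in Lemma~\ref{lem:one}. We build an input in windows of $n_0$ letters.

Suppose that the earlier windows, and any thoughts following them, have been processed. We claim that some choice of the next window triggers a thought before its last letter. Otherwise the network acts on the first $n_0-1$ letters as a stable cascade from a fixed configuration. By Lemmas~\ref{lem:one} and~\ref{lem:peel}(a), two words with different products reach the same configuration. Append the same letter to both. All states, tokens and step counts now agree. So the two executions remain identical on every common suffix, including any post-input thoughts, and one of their answers is wrong.

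We can therefore force a thought in each of $\lfloor n/n_0\rfloor$ windows. Hence $n<(T+1)n_0$, which gives $\log n'=O(L(\sqrt p+\log d))$.

For the upper bound, split the input into $T+1$ segments of at most $\lceil n'\rceil$ letters. After each segment except the last, emit the current output as a thought, and treat it as the first letter of the next segment. Run the SSM of Theorem~\ref{thm:upper} for length $\lceil n'\rceil+1$ on each segment. It is correct from every initial state, so restarting it only requires restarting its schedule of parameters.
\end{proof}

\section{Deferred Proofs for Other Arithmetic}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:float}]
Assume that $G$ is nontrivial and perfect. A correct network has overlap zero on its first $n-1$ steps. In each part we bound the length at which the overlap must be positive.

\paragraph{Part (a).}
View the network as a cascade of $Ld$ single channels. By Lemma~\ref{lem:peel}(a), it suffices to show that one monotone channel has positive overlap at length $|G|M$, where $M=2^{O(\sqrt p)}$ comes from Lemma~\ref{lem:inj} with $d=1$.

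Suppose that it does not. Let $A_t(s)\subseteq G$ be the set of products of the words of length $t$ that reach state $s$. If the letter $x$ takes $s$ to $s'$, then $A_t(s)x\subseteq A_{t+1}(s')$. So $\max_s|A_t(s)|$ is nondecreasing in $t$ and always less than $|G|$. It is therefore constant on some interval $[t_0,t_0+M]$.

Choose $s_0$ that maximizes $|A_{t_0}(s_0)|$, and write $A=A_{t_0}(s_0)$. By maximality, a word of length $t\le M$ with product $g$ takes $s_0$ to a state $s$ with $A_{t_0+t}(s)=Ag$. Call this set the \emph{color} of $s$.

At each time, list the states reachable from $s_0$ in increasing order, and divide them into maximal runs of equal color. Number the runs and choose a representative of each. A letter $x$ now acts on run numbers, by sending a run to the run that contains the image of its representative. This multiplies the color by $x$. Consecutive runs have different colors, so they go to different runs. Since the channel is monotone, the map on run numbers is strictly monotone, and it extends to a homeomorphism of $\R$.

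Apply Lemma~\ref{lem:inj} to this process, with constant $Y$, a duplicated coordinate and inverted letters. At some time, one run number is reached with every product. Then $Ag$ does not depend on $g$, so $A=G$. This is a contradiction.

\paragraph{Part (b).}
For each channel, record the parity of the number of order-reversing maps applied so far, counting constant maps as order-preserving. Store the state in reversed order when this parity is odd. This replaces each layer by a layer of $d$ stable one-bit channels followed by a layer of nondecreasing channels. Lemma~\ref{lem:one} handles the first at length $2^{O(1+\log d)}$. We show that the second has positive overlap at every length $m>(|G|d2^p)^2$. Lemma~\ref{lem:peel}(a) then finishes the proof.

Fix a channel $i$ and a threshold $c$. Let $I=\mathbf1[h_m[i]\le c]$ and $J_t=\E[I\mid X_{>t}]$. The increments of this reverse martingale are orthogonal, so
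\[
\sum_t\E(J_{t-1}-J_t)^2\le1,\qquad\text{and hence}\qquad\sum_t\E|J_{t-1}-J_t|\le\sqrt m.
\]
Given $X_{\ge t}$, the states at time $t-1$ that lead to $I=1$ form an initial segment of $Q$. For fixed $X_{>t}$, the segments for the different values of $X_t$ are nested. So the conditional probability that some replacement of $X_t$ changes $I$ is the largest value of $J_{t-1}$ minus its smallest value. In expectation this is at most $|G|\,\E|J_{t-1}-J_t|$.

Sum over the $d2^p$ choices of $(i,c)$ and average over $t$. For some $t$, the probability that a replacement of $X_t$ changes the final state is at most $|G|d2^p/\sqrt m<1$. So some word keeps its final state under all replacements at position $t$. These replacements give every product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Number the states of the automaton $0,\dots,N-1$. Write $z=x+iy$, and let $\theta\le1/(8N)$ be a power of two with $1/\theta=O(N)$. Translations and multiplication by $-i$ are exact. Consider points with
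\[
x=\frac1{2\theta}+u,\qquad|u|\le N,\qquad1\le y\le N.
\]
For $a_\pm=1-\theta^2\pm i\theta$, we have $|a_\pm|<1$ and
\[
\operatorname{Re}(a_\pm z)=x\mp\theta y-\theta^2x,\qquad
\operatorname{Im}(a_\pm z)=y\pm\bigl(\tfrac12+\theta u\bigr)-\theta^2y.
\]
The real part rounds to $x$. Since $0<\theta^2y<\theta$, the imaginary part rounds to $y+\mathbf1[u\ge1]$ for $a_+$ and to $y-\mathbf1[u\ge0]$ for $a_-$.

The real gate $1-\theta$ leaves $y$ unchanged after rounding. It sends $x$ to $x-\mathbf1[u\ge u^*]$, where $u^*\in\{0,1\}$ depends on the rule for ties. After conjugating by translations, we can therefore apply each of the maps
\[
(x,y)\mapsto(x,\ y\pm\mathbf1[x\ge x^*]),\qquad(x,y)\mapsto(x-\mathbf1[x\ge x^*],\ y)
\]
to the square $\{0,\dots,N-1\}^2$ in two steps, for any $0\le x^*<N$.

Let $f$ be any map on the states, and put $f(-1)=0$. Store state $v$ as $(v,0)$. For $x^*=0,\dots,N-1$ in order, apply $|f(x^*)-f(x^*-1)|$ shears at $x^*$, with the sign of that difference. The points stay in the square, and $(v,0)$ moves to $(v,f(v))$. Merging at $x^*=N-1,\dots,1$ gives $(0,f(v))$, and multiplying by $-i$ gives $(f(v),0)$. So every $f$ can be realized in $B=O(N^2)$ steps, padded with identity steps.

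Encode the input symbols as $0,\dots,\sigma-1$, and let $\beta\ge2\sigma$ be a power of two. On symbol $s$, the first layer applies
\[
h\mapsto\rnd(h/\beta)+s\,\beta^{2B-1}.
\]
Rounding drops the last base-$\beta$ digit, so this layer holds the last $2B$ symbols, which it passes on.

Cut the input into blocks of length $B$, and prepend in the analysis an imaginary block that acts as the identity. The complex channel starts at the initial state of the automaton. During each block, it applies the transition map of the preceding block. Its readout carries out the remaining steps internally and then applies the symbols of the current block. The result is the current state of the automaton.

For periodicity, start the first layer with a reserved symbol that acts as the identity in all $2B$ positions. All parameters then depend on time only through $t\bmod B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
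Let $\theta\le1/(2N+6)$ be a power of two with $1/\theta=O(N)$. For integers $|w|\le N+2$,
\begin{equation}\label{eq:threshold}
\mathbf1[w\ge1]=\rnd\bigl(\tfrac12+\theta(w-\tfrac12)\bigr).
\end{equation}
The state is $(v,e,e',z)$. Before entry $j$ of a table $f$, it satisfies the following invariant: $v$ is the current point, $e=\mathbf1[v\ge j]$, $e'=\mathbf1[v\ge j+1]$, and $z=f(v)\mathbf1[v<j]$. The first token $x$ sets the state to $(x,1,\mathbf1[x\ge2],0)$.

On entry $j$, let $w=z+f(j)(e-e')$. For $j<N$, the new state is
\[
(v,\ e',\ \mathbf1[v-j-1\ge1],\ w).
\]
For $j=N$ we have $w=f(v)$, and the new state is
\[
(w,\ 1,\ \mathbf1[w-1\ge1],\ 0).
\]
Both updates preserve the invariant. By~\eqref{eq:threshold}, every new coordinate is the rounding of an affine function of the old state. Its coefficients depend only on $j$ and $f(j)$ and have $O(\log N)$ bits. After the last table, $v$ is the answer.
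\end{proof}

\end{document}
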